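# Full backtracking improves the order of convergence of accelerated descent on sparse deconvolution problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calatroni and Chambolle bound the error of FISTA with full backtracking by an average of the accepted step sizes, which is known only after the run. We ask whether letting the step size increase can improve the *order* of convergence. For the Lasso and the elastic net over a smooth dictionary indexed by the $d$-dimensional torus, it does. On non-degenerate instances, Armijo-type backtracking has exact order $k^{-4/(d+2)}$. Full backtracking gives $O(k^{-(d+8)/(d+4)})$, and $O(k^{-2})$ if the proximal map is applied to the accumulated gradients. Both upper bounds are uniform in the discretisation. With a ridge parameter $\mu$ and a fine grid, the linear rate improves from $1-c\mu^{1/2}$ to $1-c\mu^{1/(d+2)}$. We also obtain improved exponents for degenerate instances and non-atomic minimisers, including every instance with a non-constant analytic dual certificate.

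## 1. Introduction

Nesterov's accelerated method [N1] and its composite version FISTA [BT] minimise a sum $F=f+g$ of convex functions on a Hilbert space with error $O(L_f\|x^0-x^*\|^2/k^2)$, where $L_f$ is the Lipschitz constant of $\nabla f$. For $\mu$-strongly convex objectives, the variant GFISTA [CP] divides the error by a constant every $O(\sqrt{L_f/\mu})$ iterations. Recent methods [U, UTDT] improve the numerical factor in this count.

When $L_f$ is unknown, the step sizes $\tau_k$ are found by backtracking. The Armijo-type rule of [BT] can only reduce them, while *full* backtracking [N2, SGB] can also enlarge them. For GFISTA with full backtracking, Calatroni and Chambolle [CC] prove
$$F(x^k)-F(x^*)\le \frac{2\bar L_k\|x^0-x^*\|^2}{k^2},\qquad \bar L_k^{-1/2}=\frac1k\sum_{i=1}^k\sqrt{\tau_i},\tag{1.1}$$
together with an averaged linear rate. Their a priori estimate $\bar L_k=O(L_f)$ returns the classical orders. This raises our question: *is there a natural class of problems on which $\bar L_k$ tends to zero polynomially, so that full backtracking changes the exponent?*

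We study the elastic net, one of the test problems of [CC], when its columns sample a smooth function on a $d$-dimensional domain, as in spike deconvolution. Without the ridge term, the minimiser is typically a singular measure, and $\|x^*\|$ blows up as the grid is refined. Chambolle and Tovey [CT] and Chizat [C1] show that Euclidean accelerated methods with a fixed step then slow down. For smooth dictionaries the order is $k^{-4/(d+2)}$, whereas an entropic geometry gives $k^{-2}\log k$ [C1].

### Contribution

We show that full backtracking recovers much of this loss without changing the geometry or adding a parameter. We analyse the method of [CC] (Algorithm 1) and the same step-size rule in dual-averaging form (Algorithm 2). For a non-degenerate continuous problem the results are as follows.

| | Lasso: error | Elastic net: iterations for accuracy $\epsilon\le c\mu^{2/(d+2)}$ |
|---|---|---|
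| Armijo-type rule | $\Theta(k^{-4/(d+2)})$ | $\Omega(\mu^{-1/2})$ |
| Algorithm 1 | $O(k^{-(d+8)/(d+4)})$ | $O\big(\mu^{-\frac{2(d+4)}{(d+2)(d+8)}}+\mu^{-\frac1{d+2}}\log\frac1\epsilon\big)$ |
| Algorithm 2 | $O(k^{-2})$ | $O\big(\mu^{-\frac1{d+2}}\log\frac1\epsilon\big)$ |

The main result, Theorem 4.5, requires neither non-degeneracy nor a unique or finitely supported minimiser. Its exponents improve on the fixed-step ones as soon as the Hessian of the dual certificate is non-zero wherever the certificate saturates. For analytic certificates, it suffices that the certificate is not constant (Corollary 4.6).

### Organisation of the paper

Section 2 introduces the problem and Section 3 the algorithms. Section 4 estimates the accepted step sizes and derives the rates. Section 5 gives examples and the lower bound for bounded step sizes, and Section 6 lists open questions. The energy inequality is proved in the Appendix.

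### Remark

Several ingredients come from earlier work.

- That sparse iterates see a smaller Lipschitz constant is used in [LX] under restricted eigenvalue conditions, and in [AMMG] for a fixed finite dictionary. Here we must quantify how fast the supports shrink, although support identification may never occur.
- Comparison with a mollified minimiser is taken from [JLLO, CT, C1].
- Lemma 4.3 acts like the large-step condition of [MS], and our count of rising and falling step sizes resembles that of [CHJJS].
- Algorithm 2 is a known scheme [T, GN]. What is new is its rate on this problem.

Methods that solve inner optimisation problems or move particles can attain $O(k^{-2})$ [V] or, under non-degeneracy, eventual linear rates [PW, FGW, C2]. Our results concern plain thresholding iterations, with one gradient and one soft-thresholding per trial.

## 2. Preliminaries and notation

Let $\Theta=\mathbb R^d/\mathbb Z^d$, let $\mathcal Y$ be a Hilbert space, and let $b\in\mathcal Y$ and $\varphi\in C^2(\Theta;\mathcal Y)$. For a finite signed measure $m$, set
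$$Km=\int\varphi\,dm,\qquad J(m)=\tfrac12\|Km-b\|^2+|m|(\Theta),\qquad \eta[m]=\langle b-Km,\varphi(\cdot)\rangle .$$
The regularisation weight has been normalised to one by scaling. The functional $J$ has a minimiser $m^*$ [BP], which we assume non-zero. We write $J^*=J(m^*)$.

The *certificate* $\eta^*=\eta[m^*]$ satisfies $|\eta^*|\le1$ and $\int\eta^*dm^*=|m^*|(\Theta)$. Thus $m^*$ is supported on $Z=\{|\eta^*|=1\}$, where $\nabla\eta^*=0$. Expanding the square gives
$$J(m)-J^*=\tfrac12\|K(m-m^*)\|^2+\Big(|m|(\Theta)-\int\eta^*dm\Big),\tag{2.1}$$
and the bracket is at least $\int(1-|\eta^*|)\,d|m|\ge0$.

Let $Q(\theta,w)$ be the closed cube with centre $\theta$ and half-side $w$. Two numbers describe an instance. The first is
$$r=\min_{\theta\in Z}\operatorname{rank}\nabla^2\eta^*(\theta).$$
The second is any $e\in[r,d]$ such that
$$|m^*|(Q(\theta,w))\le Cw^{d-e}\qquad(\theta\in\Theta,\ 0<w\le1).\tag{2.2}$$
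The choice $e=d$ is always allowed. We call the instance *non-degenerate* if $r=d$, which is the curvature condition of [DP]. We assume $r\ge1$, except in Corollary 4.6.

Let $\nu$ be the Lebesgue measure on $\Theta$ (then $h=0$), or the uniform probability measure on a regular grid of spacing $h>0$. In both cases
$$w^d\le\nu(Q(\theta,w))\le(3w)^d\qquad(h\le w\le1).\tag{2.3}$$
We consider grids only for non-degenerate instances. Thus, throughout, **either $h=0$ or $r=e=d$**.

On $\mathcal X=L^2(\nu)$, identifying $x$ with $x\nu$, we minimise
$$F=f+g,\qquad f(x)=\tfrac12\|Kx-b\|^2,\qquad g(x)=\|x\|_{L^1(\nu)}+\tfrac\mu2\|x\|^2,\qquad 0\le\mu\le1 .$$
For $h>0$ this is an ordinary elastic net with $h^{-d}$ columns, up to a scaling of the unknown. We have $F\ge J\ge J^*$ and
$$\nabla f(x)=-\eta[x],\qquad \operatorname{prox}_{\tau g}(u)=\frac{\operatorname{sign}(u)\,(|u|-\tau)_+}{1+\tau\mu}.$$
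With $\Lambda=\max_\Theta\|\varphi\|^2$, the Cauchy–Schwarz inequality gives
$$\|Ku\|^2\le\Lambda\,\nu\{u\ne0\}\,\|u\|^2.\tag{2.4}$$

Positive constants $c,C$ may change from line to line. They depend on $\varphi,b,m^*,e$ and on the parameters $\rho,\tau_0$ below, but never on $\mu$, $h$ or the iteration.

## 3. Two accelerated algorithms with full backtracking

Both algorithms start from $A_0=0$ and $x^0=z^0=0$. Write $\gamma_k=1+\mu A_k$. At iteration $k\ge1$, a *trial* with step size $\tau$ is computed as follows.

**Algorithm 1 (GFISTA).** Let $a>0$ solve $a^2=\tau\big(\gamma_{k-1}(A_{k-1}+a)+\mu aA_{k-1}\big)$. Set
$$y=x^{k-1}+\frac{\tau\gamma_{k-1}}{a}(z^{k-1}-x^{k-1}),\qquad x=\operatorname{prox}_{\tau g}\big(y-\tau\nabla f(y)\big),$$
$$z=x^{k-1}+\frac{A_{k-1}+a}{a}(x-x^{k-1}).$$

**Algorithm 2 (dual-averaging form).** Let $a>0$ solve $a^2=\tau\gamma_{k-1}(A_{k-1}+a)$. Define $y$ by the same formula, and set
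$$z=\operatorname{prox}_{(A_{k-1}+a)g}\Big(-\sum_{i<k}a_i\nabla f(y^i)-a\nabla f(y)\Big),\qquad x=\frac{A_{k-1}x^{k-1}+az}{A_{k-1}+a}.$$

The accepted trial defines $\tau_k,a_k,y^k,x^k,z^k$ and $A_k=A_{k-1}+a_k$. In both cases $A_kx^k=\sum_{i\le k}a_iz^i$.

### Backtracking

Fix $\tau_0>0$ and $\rho\in(0,1)$. For our $f$, the two tests of [CC] read
$$\tau\|K(x-y)\|^2\le\|x-y\|^2,\tag{CB}$$
$$\tau\|K(x-y)\|^2>\rho\|x-y\|^2.\tag{CB2}$$
Compute the trial with $\tau=\tau_{k-1}$. If (CB2) fails, replace $\tau$ by $\tau/\rho$. Then multiply $\tau$ by $\rho$ as often as needed for the corresponding trial to satisfy (CB), and accept that trial.

The accepted steps lie in $\tau_0\rho^{\mathbb Z}$. By (2.4),
$$\tau_{\min}:=\min\{\tau_0,\rho/\Lambda\}\le\tau_k\le\tau_{k-1}/\rho .$$
Hence $k$ iterations use at most $3k+C$ trials.

If $\tau_k\le\tau_{k-1}$, then some trial of iteration $k$ with step $\tilde\tau\in\{\tau_k,\tau_k/\rho\}$ satisfies (CB2). We call it the *blocking trial* and mark its quantities with a tilde. By (2.4),
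$$\tau_k\,\nu\{\tilde x\ne\tilde y\}\ge\rho^2/\Lambda.\tag{3.1}$$
Since $a$ increases with $\tau$, the formula for $y$ also gives
$$\|K(\tilde y-x^{k-1})\|\le\rho^{-1}V_k,\qquad V_k:=\|K(y^k-x^{k-1})\|.\tag{3.2}$$
Our proofs apply equally to the rule that always starts from $\tau_{k-1}/\rho$.

### Remark

Algorithm 1 is the iteration of [CC] with $\mu_f=0$, $\mu_g=\mu$ and $t_1=1$. In the notation of that paper, $t_k=A_k/a_k$ and $\theta_k=1/A_k$. As its convergence proof requires, we recompute $y$ whenever $\tau$ changes and enforce (CB) for every accepted step.

We need the usual energy inequality with some normally discarded terms retained. Put $v^k=x^k-y^k$ and
$$\mathcal E_k=A_k\Big(\frac{\|v^k\|^2}{\tau_k}-\|Kv^k\|^2\Big)+A_{k-1}V_k^2 .$$
Both summands are non-negative by (CB).

**Lemma 3.1.** *For either algorithm, any step sizes satisfying (CB), and any $u\in\mathcal X$,*
$$2A_k\big(F(x^k)-F(u)\big)+\gamma_k\|z^k-u\|^2+\sum_{i\le k}\big(\mathcal E_i+a_i\|K(y^i-u)\|^2\big)\le\|u\|^2 .$$

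The proof is in the Appendix.

## 4. A priori estimates for the step sizes

By (3.1), a small step can be blocked only by a trial with large support. We show that large supports consume energy, of which Lemma 3.1 allows only a limited amount.

### 4.1. Scales

For $A\ge1$, with the convention $1/0=\infty$, define
$$M=\min\{A,1/\mu\},\qquad w=\max\{M^{-1/(e+2)},h\},\qquad \varepsilon=\frac{w^{-e}}{A},\qquad \sigma=w^{\frac{e+4}{r+4}} .$$
Here $w$ is a mollification width, $\varepsilon$ is the error level, and $\sigma$ measures the thickness of supports. These quantities satisfy
$$\max\{\mu,1/A\}\le w^{e+2},\qquad \varepsilon\le w^2\le1,\qquad h\le\sigma\le1.\tag{4.1}$$
We call $P(A)=\{k:A\le A_k<2A\}$ a *phase*, and write $\bar y^k=A_k^{-1}\sum_{i\le k}a_iy^i$.

**Lemma 4.1.** *We have $\inf F\le J^*+Cw^2$. For any step sizes satisfying (CB), if $A_k\le2A$ then*
$$\|x^k\|^2+\|z^k\|^2+\sum_{i\le k}\mathcal E_i\le Cw^{-e}.\tag{4.2}$$
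*If $k\in P(A)$, then also*
$$F(x^k)-\inf F\le C\varepsilon,\qquad \|K(x^k-m^*)\|+\|K(\bar y^k-m^*)\|\le Cw.\tag{4.3}$$

*Proof.* Let
$$u_w=\int\frac{\mathbf 1_{Q(\theta,w)}}{\nu(Q(\theta,w))}\,dm^*(\theta).$$
Then $\|u_w\|_{L^1}\le|m^*|(\Theta)$, and $\|u_w\|_\infty\le Cw^{-e}$ by (2.2) and (2.3). Hence $\|u_w\|^2\le Cw^{-e}$.

Since $\varphi$ is Lipschitz, $\|K(u_w-m^*)\|\le Cw$. Since $\nabla\eta^*=0$ on the support of $m^*$, we have $|\int\eta^*d(u_w\nu-m^*)|\le Cw^2$. By (2.1) and (4.1), $F(u_w)\le J^*+Cw^2$, which proves the first claim.

Next we find $u$ with
$$\|u\|^2\le Cw^{-e},\qquad F(u)-\inf F\le C\varepsilon .$$
If $w^{e+2}=1/A$, then $\varepsilon=w^2$ and we take $u=u_w$. Otherwise $w^{e+2}=\mu>0$ or $w=h>0$, and we take a minimiser of $F$. In the first case, $\frac\mu2\|u\|^2\le F(u)-J^*\le Cw^2$. In the second, $e=d$ and $\|u\|^2\le h^{-d}\|u\|_{L^1}^2\le Ch^{-d}$.

Apply Lemma 3.1 with this $u$, and add $2A_k(F(u)-\inf F)\le Cw^{-e}$ to both sides. All terms on the left are then non-negative, so each is at most $Cw^{-e}$. This gives (4.2), because $x^k$ is an average of $z^1,\dots,z^k$. It also gives the first part of (4.3) and, by convexity, $\|K(\bar y^k-u)\|^2\le C\varepsilon$.

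Finally, $J(x^k)$ and $J(u)$ are at most $J^*+Cw^2$, so (2.1) completes the proof. ∎

Within a phase we write $E_k=\mathcal E_k/A$. Then
$$\sum_{k\in P(A)}E_k\le C\varepsilon\le Cw^2,\qquad V_k^2\le E_k\quad\text{if }k-1,k\in P(A).\tag{4.4}$$

### 4.2. Size of the supports

**Lemma 4.2.** *Let $u\in\mathcal X$ and $\phi=1-|\eta[u]|$, and let $S$ be a measurable set containing $\{\phi<0\}$. If $s>0$, $s\ge h$ and*
$$\|K(u-m^*)\|^{e+4}+\int_S\phi^2d\nu\le s^{r+4},$$
*then $\nu\big(S\cup\{\phi\le s^2\}\big)\le Cs^r$.*

*Proof.* Since $\nu(\Theta)=1$, we may assume that $s$ is below a small constant. Then $\eta[u]$ is as close to $\eta^*$ in $C^2$ as we wish.

At each point of $Z$, the Hessian of $1-|\eta^*|$ is positive semidefinite of rank at least $r$. It therefore has a positive definite $r\times r$ principal submatrix. By compactness, there are finitely many small open cubes $Q_j$ covering $Z$, and constants $c_0,C_0$ independent of $u$, such that:

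- $\phi\ge c_0>s^2$ outside $\bigcup_jQ_j$;
- on the doubled cube $2Q_j$, the function $\phi$ is $C^2$, and its Hessian in $r$ coordinates depending only on $j$ lies between $c_0I$ and $C_0I$.

The part of $S$ outside the cubes has measure at most $s^{r+4}/c_0^2$.

Fix $j$ and freeze the other $d-r$ coordinates. Let $Q$ and $2Q$ be the resulting slices, and let $\nu'$ be the $r$-dimensional factor of $\nu$. Put
$$N=\int_{S\cap2Q}\phi^2d\nu',\qquad t=\max\{s,N^{1/(r+4)}\}.$$

We claim that $Q\cap\{\phi\le t^2\}$ has diameter at most $Ct$. Take two of its points at distance $D\ge C_1t$, where $C_1$ is a large constant. At their midpoint $\vartheta$, strong convexity gives
$$\phi(\vartheta)\le t^2-c_0D^2/8\le-c_0D^2/16 .$$
Consider the half-ball $\{\theta:|\theta-\vartheta|\le cD,\ \langle\nabla\phi(\vartheta),\theta-\vartheta\rangle\le0\}$ in the slice. For small $c$ it lies in $2Q$, and the upper Hessian bound gives $\phi\le-c_0D^2/32$ on it. In particular it lies in $S$. It contains a cube of half-side $c'D$, and $c'D\ge h$ if $C_1$ is large. By (2.3) in dimension $r$, we get $N\ge c''D^{r+4}$. Thus $D\le Ct$, as claimed.

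It follows that $\nu'(Q\cap\{\phi\le t^2\})\le Ct^r$. The rest of $Q\cap S$ has measure at most $N/t^4\le t^r$. The slice therefore contributes at most $C(s^r+N^{r/(r+4)})$.

The integral of $N$ over the frozen coordinates is at most $s^{r+4}$. Hölder's inequality and summation over $j$ finish the proof. ∎

### 4.3. Blocked step sizes

Call $k$ a *valley* if $\tau_k\le\min\{\tau_{k-1},\tau_{k+1}\}$.

**Lemma 4.3 (Algorithm 1).** *There is $c_1>0$ with the following property. If $k$ is a valley, $k-3,\dots,k+1\in P(A)$ and $\tau_k\le c_1\sigma^{-r}$, then*
$$\Delta_k:=\sum_{i=k-2}^{k+1}E_i\ \ge\ c\,\tau_k^{-4/r}.$$

*Proof.* All of $\tau_{k-2},\dots,\tau_{k+1}$ are at least $\rho\tau_k$. Let $i\in\{k-2,k-1,k\}$ and $G^i=-v^i/\tau_i$.

We first bound $G^i$. We have
$$y^{i+1}-x^i=\beta(x^i-x^{i-1}),\qquad \beta=\frac{\tau_{i+1}\gamma_iA_{i-1}}{a_{i+1}a_i}.$$
Since $a_j^2\le\tau_j\gamma_jA_j$ and $i-1,i,i+1$ belong to one phase,
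$$\beta^2\ge\frac{\tau_{i+1}}{\tau_i}\cdot\frac{\gamma_i}{\gamma_{i+1}}\cdot\frac{A_{i-1}^2}{A_iA_{i+1}}\ge\frac{\tau_{i+1}}{8\tau_i}.$$
Moreover, $\|Kv^i\|\le V_i+V_{i+1}/\beta$ and $\|v^i\|^2/\tau_i\le E_i+\|Kv^i\|^2$. Using (4.4),
$$\|G^i\|^2\le\frac{3E_i}{\tau_i}+\frac{16E_{i+1}}{\tau_{i+1}}\le\frac{C\Delta_k}{\tau_k}.\tag{4.5}$$

Next, let $\phi_i=1-|\eta[y^i]|$ and $S_i=\{x^i\ne0\}\cup\{\phi_i<0\}$. Optimality of the proximal step gives
$$G^i-\mu x^i=\xi-\eta[y^i],$$
where $|\xi|\le1$, and $|\xi|=1$ on $\{x^i\neq0\}$. Hence $|\phi_i|\le|G^i|+\mu|x^i|$ almost everywhere on $S_i$.

By (4.1) and (4.2), $\mu^2\|x^i\|^2\le Cw^{e+4}=C\sigma^{r+4}$. By (4.3) and (4.4), $\|K(y^i-m^*)\|\le Cw$. Together with (4.5), these give
$$\|K(y^i-m^*)\|^{e+4}+\int_{S_i}\phi_i^2\,d\nu\le C\big(\sigma^{r+4}+\Delta_k/\tau_k\big).\tag{4.6}$$

Now consider the blocking trial. The point $\tilde y$ is a linear combination of $x^{k-1}$ and $x^{k-2}$, so it vanishes outside $S_{k-1}\cup S_{k-2}$. Where $\tilde y=0$, we can have $\tilde x\ne0$ only if $|\eta[\tilde y]|>1$. By (3.2), $\|\eta[\tilde y]-\eta[y^k]\|_\infty\le C\Delta_k^{1/2}$. Therefore
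$$\{\tilde x\ne\tilde y\}\subset S_{k-2}\cup S_{k-1}\cup\{\phi_k\le C\Delta_k^{1/2}\}.$$

In view of (4.6), Lemma 4.2 applies to $y^{k-2},y^{k-1},y^k$ with
$$s=C\max\{\sigma,(\Delta_k/\tau_k)^{1/(r+4)},\Delta_k^{1/4}\}.$$
Then (3.1) yields
$$c\le\max\Big\{\tau_k\sigma^r,\ \big(\Delta_k\tau_k^{4/r}\big)^{\frac r{r+4}},\ \big(\Delta_k\tau_k^{4/r}\big)^{\frac r4}\Big\}.$$
Choosing $c_1<c$ excludes the first alternative. ∎

In Algorithm 2 the support is determined by an averaged gradient, and small steps are never blocked.

**Lemma 4.4 (Algorithm 2).** *If $k-1,k\in P(A)$ and $\tau_k\le\tau_{k-1}$, then $\tau_k\ge c_2\sigma^{-r}$.*

*Proof.* We may assume that the blocking trial has $\tilde\tau\le\sigma^{-r}$. Put $\phi=1-|\eta[\bar y^{k-1}]|$. Since $\eta[\cdot]$ is affine,
$$|z^{k-1}|=\frac{A_{k-1}}{\gamma_{k-1}}\,(-\phi)_+,\qquad\text{with}\quad\frac{\gamma_{k-1}}{A_{k-1}}\le2w^{e+2}.$$
Lemma 4.1 now gives
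$$\|K(\bar y^{k-1}-m^*)\|^{e+4}+\int_{\{\phi<0\}}\phi^2d\nu\le Cw^{e+4}=C\sigma^{r+4}.$$

Let $\omega=\tilde a/(A_{k-1}+\tilde a)$. The equation for $\tilde a$ gives $\omega^2\le2\tilde\tau w^{e+2}$. The function $\tilde z$ is non-zero only where
$$\big|\eta[\bar y^{k-1}+\omega(\tilde y-\bar y^{k-1})]\big|>1 .$$
By (3.2), (4.3) and (4.4), $\|K(\tilde y-\bar y^{k-1})\|\le Cw$. Hence
$$\omega^2\|K(\tilde y-\bar y^{k-1})\|^2\le C\sigma^{-r}w^{e+4}=C\sigma^4 .$$
Thus $\tilde x-\tilde y=\omega(\tilde z-z^{k-1})$ vanishes outside $\{\phi\le C\sigma^2\}$. By Lemma 4.2, this set has measure at most $C\sigma^r$. We conclude by (3.1). ∎

### 4.4. Convergence rates

**Theorem 4.5 (Convergence rates).** *Let $r\ge1$, and let either $h=0$ or $r=e=d$. Set*
$$p_1=\frac{8+r}{2e+4-r},\qquad p_2=\frac{8+2r}{2e+4-r},\qquad \alpha_j=\frac{2}{(e+2)p_j}<\frac12 .$$
*For $j\in\{1,2\}$, all $\mu\in[0,1]$ and all $k\ge1$, Algorithm $j$ with full backtracking satisfies*
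$$F(x^k)-\inf F\le Ck^{-p_j}.\tag{4.7}$$
*If $\mu>0$, it also satisfies*
$$F(x^k)-\min F\le C\exp\Big(-c\,\frac{k-k_j}{\sqrt\kappa}\Big),\qquad \kappa=\max\Big\{\mu^{-2\alpha_2},\frac{h^d}{\mu}\Big\},\tag{4.8}$$
*where $k_1=C\mu^{-\alpha_1}$ and $k_2=0$. The constants do not depend on $\mu$ or $h$.*

*Proof.* We first bound the length of a phase $P=P(A)$ in terms of
$$N_1=(M^4\varepsilon^r)^{1/(r+8)},\qquad N_2=(M\sigma^r)^{1/2}=\max\{M^{2\alpha_2},Mh^d\}^{1/2}.$$
Note that $1+\log(1/\sigma)\le C(1+\log M)\le CN_2$.

If $k-1,k\in P$, then $a_k^2\ge\tau_k\gamma_{k-1}A_k\ge\tau_kA^2/M$. These $a_k$ sum to at most $A$. Hence, for every $T>0$,
$$\#\{k\in P:\tau_k\ge T\}\le1+\sqrt{M/T}.\tag{4.9}$$

*Phases of Algorithm 2.* Take $T=c_2\sigma^{-r}$. By Lemma 4.4, the indices with $\tau_k<T$ form an initial segment of $P$, along which the step grows by the factor $1/\rho$. This segment has length at most $C(1+\log(1/\sigma))$. With (4.9),
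$$|P|\le CN_2.\tag{4.10}$$

*Phases of Algorithm 1.* Let $T\le c_1\sigma^{-r}$, and let $P'$ be $P$ without its first three indices and its last one. Start from any index of $P'$ whose step is below $T$. Move repeatedly to a neighbouring index with a strictly smaller step, until reaching a valley or leaving $P'$. The direction never reverses, and each move multiplies the step by at most $\rho$.

Since $\tau_k\ge\tau_{\min}$, at most $C(1+\log(1/\sigma))$ starting indices lead out of $P'$. A given valley $k\in P'$ with $\tau_k<T$ is reached from at most
$$1+2\log_{1/\rho}(T/\tau_k)\le C(T/\tau_k)^{4/r}\le CT^{4/r}\Delta_k$$
starting indices, by Lemma 4.3. Each $E_i$ occurs in at most four of the $\Delta_k$. By (4.4) and (4.9),
$$|P|\le C\big(\sqrt{M/T}+\varepsilon T^{4/r}+N_2\big).$$
Let $T_*$ be the value at which the first two terms coincide. Both then equal $N_1$. Taking $T=\min\{T_*,c_1\sigma^{-r}\}$ gives
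$$|P|\le C(N_1+N_2).\tag{4.11}$$

*Sublinear rates.* Since $a_k\ge\tau_{\min}$, only boundedly many indices have $A_k<1$. For these, Lemma 3.1 with $u=0$ gives $F(x^k)\le F(0)$. The remaining indices are partitioned by the phases with $A=1,2,4,\dots$

From $M\le w^{-e}/\varepsilon$ and $w^{-2}\le1/\varepsilon$ we obtain
$$N_1^{r+8}\le\varepsilon^{-(2e+4-r)},\qquad N_2^2\le\varepsilon^{-1}w^{-\frac{4(e-r)}{r+4}}\le\varepsilon^{-\frac{2e+4-r}{r+4}} .$$
That is, $N_j\le\varepsilon^{-1/p_j}$. As $p_1<p_2$ and $\varepsilon\le1$, every phase of Algorithm $j$ has length at most $C\varepsilon^{-1/p_j}$.

Doubling $A$ multiplies $\varepsilon$ by at most $2^{-2/(e+2)}$. Summing a geometric series shows that
$$k\le C\varepsilon^{-1/p_j}\qquad\text{for }k\in P(A).\tag{4.12}$$
With (4.3), this proves (4.7).

*Linear rates.* Let $\mu>0$. Since $\varepsilon\le M^{-2/(e+2)}(M/A)$,
$$N_1\le M^{\alpha_1}(M/A)^{r/(r+8)} .$$
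The sum of $N_1$ over all dyadic $A$ is therefore at most $C\mu^{-\alpha_1}$. The sum of $N_2$ over dyadic $A\le1/\mu$ is at most $C\sqrt\kappa$, and $N_2=\sqrt\kappa$ for larger $A$.

Let $n$ be the least positive integer with $A_k<2^n/\mu$. By (4.10) and (4.11), $k\le k_j+Cn\sqrt\kappa$. By (4.1), $\varepsilon\le1/(\mu A)$, so (4.3) and $F(x^k)\le F(0)$ bound the error by $C2^{-n}$. This proves (4.8). ∎

### Remark (The averaged Lipschitz estimate)

Let $\mu=h=0$. Then $\sqrt{A_k}\le\sum_{i\le k}\sqrt{\tau_i}$, and (4.12) gives $A_k\ge ck^{1/\alpha_j}$. The average in (1.1) therefore satisfies
$$\bar L_k\le Ck^{2-1/\alpha_j}\longrightarrow0 .$$
For a non-degenerate instance, this is $O(k^{-d(d+6)/(2d+8)})$ for Algorithm 1 and $O(k^{-d})$ for Algorithm 2.

### 4.5. Analytic certificates

For Fourier measurements or periodised Gaussian blur, $\eta^*$ is real-analytic. In that case no condition on its Hessian is needed.

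**Corollary 4.6.** *Let $h=0$, and suppose only that $\eta^*$ is real-analytic and not constant. Then (4.7) and (4.8) hold with $e=d$ and with $r$ replaced by some real number in $(0,d]$. In particular, $p_j>4/(d+2)$ and $\alpha_j<1/2$.*

*Proof.* The analytic function $1-(\eta^*)^2$ is not identically zero, so it vanishes to finite order at every point. By compactness and the van der Corput sublevel estimate (see [CCW]), there is $\beta>0$ such that
$$\nu\{1-|\eta^*|\le t\}\le Ct^\beta\qquad(t>0).$$

Redefine $r=\min\{d,4\beta/(d+4)\}$. Under the hypothesis of Lemma 4.2 with $s\le1$, we have $\|\eta[u]-\eta^*\|_\infty\le Cs^{4/(d+4)}$. Hence $\nu\{\phi\le s^2\}\le Cs^r$. Also $\nu(S\cap\{\phi>s^2\})\le s^r$ by Chebyshev's inequality. So Lemma 4.2 holds for this $r$. The rest of the argument uses only that lemma and $0<r\le e$. ∎

## 5. Examples and comparison with bounded step sizes

### 5.1. Spikes and singular layers

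Let $K$ measure finitely many Fourier coefficients, including those at the unit frequencies, and fix an integer $1\le r\le d$. Choose $\pi\in\mathcal Y$ so that $\langle\pi,\varphi(\theta)\rangle$ is the mean of the first $r$ fundamental cosine modes, one in each of $\theta_1,\dots,\theta_r$. Let $m^*$ be the uniform probability measure on $\{\theta_1=\dots=\theta_r=0\}$, and put $b=Km^*+\pi$.

Then $\eta[m^*]=\langle\pi,\varphi\rangle$ is bounded by one in modulus and equals one on the support of $m^*$. Thus $m^*$ is optimal. The Hessian has rank $r$ on $Z$, and we may take $e=r$. For $r=d$ the minimiser $m^*$ is a spike. For $r<d$ it has no atoms and the instance is degenerate.

Since $Z$ is a null set, the Lasso has no minimiser in $L^2(\Theta)$. Algorithms 1 and 2 nevertheless have errors $O(k^{-(r+8)/(r+4)})$ and $O(k^{-2})$.

### 5.2. Bounded step sizes

Lower bounds for fixed steps are obtained in [C1] on particular examples. The following bound holds on every non-degenerate instance, and shows that the gain comes from increasing the step size.

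**Proposition 5.1.** *Let $r=d$. Run either algorithm with any steps $\tau_k\le\tau_0$ satisfying (CB). Then*
$$F(x^k)-\inf F\ge ck^{-4/(d+2)}\qquad\text{for }1\le k\le c\max\{\mu,h^{d+2}\}^{-1/2}.$$

*Proof.* As long as $\mu A_{i-1}\le1$, we have $a_i^2\le3\tau_0A_i$, and hence $\sqrt{A_i}-\sqrt{A_{i-1}}\le\sqrt{3\tau_0}$. In the stated range, induction gives
$$A_k\le A:=(1+3\tau_0)k^2 .$$
Put $w_\infty=\max\{\mu^{1/(d+2)},h\}$. If the constant defining the range is small, then $w=A^{-1/(d+2)}$, and $w_\infty/w$ is as small as we wish. By (4.2), $\|x^k\|^2\le Cw^{-d}$.

We claim that $J(x^k)-J^*\ge cw^2$. We have $Km^*\ne0$, since otherwise $J(0)<J(m^*)$. If $\|K(x^k-m^*)\|\ge\frac12\|Km^*\|$, the claim follows from (2.1). Otherwise $\|x^k\|_{L^1}\ge c_3>0$.

By non-degeneracy, $Z$ is finite and $1-|\eta^*|\ge c\operatorname{dist}(\cdot,Z)^2$. If $\delta w\ge h$, the Cauchy–Schwarz inequality bounds the mass of $|x^k|$ within distance $\delta w$ of $Z$ by $C\delta^{d/2}$. Fix $\delta$ so that this is at most $c_3/2$. The remaining mass contributes at least $cw^2$ to (2.1), which proves the claim.

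Finally, letting $A\to\infty$ in Lemma 4.1 gives $\inf F\le J^*+Cw_\infty^2$. Subtracting completes the proof. ∎

For the Armijo-type rule, $A_k\ge\tau_{\min}k^2/4$, so Lemma 4.1 gives the matching upper bound $O(k^{-4/(d+2)})$. For images ($d=2$), the order $k^{-1}$ of this rule thus improves to $O(k^{-5/3})$ with Algorithm 1 and to $O(k^{-2})$ with Algorithm 2.

## 6. Conclusions and outlook

On these deconvolution problems, the averaged Lipschitz estimate of [CC] decays polynomially. Full backtracking detects the shrinking supports without knowing $d$, $r$ or $e$. It improves both the sublinear exponent and the power of $\mu$ in the linear rate.

We have not shown that $p_1$ and $p_2$ are sharp. Their difference comes from Lemma 4.3, which allows the supports in Algorithm 1 to widen temporarily. Whether Algorithm 1 itself attains $O(k^{-2})$ on non-degenerate instances remains open. Our constants depend on the certificate, and it would be useful to track them as spikes approach one another. The monotone and restarted variants considered in [CC] also remain to be analysed in this setting.

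## Appendix A. Proof of the energy inequality

*Algorithm 1.* Write $a=a_k$, $G=-v^k/\tau_k$ and $\delta=x^k-x^{k-1}$. Since $G-\nabla f(y^k)\in\partial g(x^k)$, every $u'\in\mathcal X$ satisfies
$$2\big(F(x^k)-F(u')\big)+\|K(u'-y^k)\|^2+2\langle G,u'-x^k\rangle+\mu\|u'-x^k\|^2\le\|Kv^k\|^2 .$$
Add these inequalities for $u'=x^{k-1}$ and $u'=u$, with weights $A_{k-1}$ and $a$. With $\Phi_k=2A_k(F(x^k)-F(u))$, we obtain
$$\Phi_k-\Phi_{k-1}+A_{k-1}V_k^2+a\|K(u-y^k)\|^2-A_k\|Kv^k\|^2+R(u)\le0,\tag{A.1}$$
where
$$R(u)=2a\langle G,u-z^k\rangle+\mu a\|u-x^k\|^2+\mu A_{k-1}\|\delta\|^2 .$$

The updates give
$$a(z^k-x^k)=A_{k-1}\delta,\qquad aG=\gamma_{k-1}(z^{k-1}-z^k)-\mu A_{k-1}\delta .$$
Consequently, the quadratic $R(u)+\gamma_{k-1}\|u-z^{k-1}\|^2$ is minimised at $z^k$. It equals $\gamma_k\|u-z^k\|^2+W$, where
$$W=\gamma_{k-1}\|z^k-z^{k-1}\|^2+\frac{\mu A_{k-1}A_k}{a}\|\delta\|^2 .$$
By the Cauchy–Schwarz inequality and the equation for $a$,
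$$a^2\|G\|^2\le\Big(\gamma_{k-1}+\frac{\mu aA_{k-1}}{A_k}\Big)W=\frac{a^2W}{\tau_kA_k}.$$
Thus $W\ge A_k\|v^k\|^2/\tau_k$. Inserting this in (A.1) and summing over the iterations proves the lemma.

*Algorithm 2.* Let $F_i(u)=F(u)-\frac12\|K(u-y^i)\|^2$, which is $g$ plus the linearisation of $f$ at $y^i$. The function
$$\psi_k=\tfrac12\|\cdot\|^2+\sum_{i\le k}a_iF_i$$
is $\gamma_k$-strongly convex, with minimiser $z^k$. Hence
$$\psi_k(z^k)-\psi_{k-1}(z^{k-1})\ge\tfrac12\gamma_{k-1}\|z^k-z^{k-1}\|^2+a_kF_k(z^k).$$
Since $v^k=(a_k/A_k)(z^k-z^{k-1})$, the first term on the right equals $A_k\|v^k\|^2/(2\tau_k)$. By convexity, the second is at least $A_kF_k(x^k)-A_{k-1}F_k(x^{k-1})$. Summing gives
$$\psi_k(z^k)\ge A_kF(x^k)+\tfrac12\sum_{i\le k}\mathcal E_i .$$
The lemma now follows from $\psi_k(u)\ge\psi_k(z^k)+\frac{\gamma_k}2\|u-z^k\|^2$. ∎
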